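\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for\\ Model-based Causal Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much work does it take to show that optimistic interventions on a causal graph have low regret? For model-based causal Bayesian optimization (MCBO), the existing argument runs through an induction over the graph, an auxiliary complexity measure, and a comparison of that measure with the information gain. We give a proof of about one page. The regret of a round is controlled along a single path of the graph. The rounds are then summed by a single supermartingale, built from the reciprocal of a Gram determinant. For a graph with $m+1$ nodes, depth $N$ and in-degree $K$, the proof improves the graph factor from $K^Nm$ to $K^{N/2}\sqrt m$. Our statement also corrects the original in two places, the exponent of the confidence parameter and the accounting of the failure probability. Two examples show that both corrections are needed.
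\end{abstract}

\section{Introduction}

In causal Bayesian optimization \citep{aglietti2020}, an agent repeatedly intervenes on a system of variables with a known causal graph, aiming to make one variable large. The MCBO algorithm of \citet{sussex2023} fits a Gaussian process (GP) to each mechanism and plays the action that looks best under the most favorable plausible system. Their main result, Theorem~1, states that with probability at least $1-\delta$ the cumulative regret satisfies
\begin{equation}\label{eq:printed}
R_T\le \mathcal O\big(L_f^N L_\sigma^N\beta_T^N K^N m\sqrt{T\gamma_T}\big).
\end{equation}
Here $L_f$ and $L_\sigma$ are Lipschitz constants, $\beta_T$ scales the confidence intervals, and $\gamma_T$ is the maximum information gain.

Their proof consists of six lemmas, a corollary, an intermediate theorem about a model complexity $\Gamma_T$, and a two-step bound on $\Gamma_T$. It carries a sum of uncertainties over all nodes through each of these stages. To be complete it also needs a concentration step, because regret involves \emph{expected} uncertainties while $\Gamma_T$ controls \emph{observed} ones.

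We track one number per round: the largest uncertainty $s_t$ that the real system meets at any node. Walking backwards from the reward, always to the parent with the largest error, bounds the regret of the round by a multiple of the conditional mean of $s_t$. The reciprocal of the Gram determinant, in turn, loses a fraction of order $s_t^2$ in that round. This estimate is linear in $s_t^2$, so we can take its conditional expectation directly. One inequality then does the work of both the information-gain argument and the concentration step.

\paragraph{Contributions}
\begin{itemize}
\item We prove the MCBO regret bound from two short lemmas, for the same algorithm and assumptions, with noisy and vector-valued nodes. Beyond elementary inequalities and linear algebra, we use only Ville's inequality.
\item The resulting bound is explicit, holds for all $T$ at once, and has $K^{N/2}\sqrt m$ in place of $K^Nm$.
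\item We show that \eqref{eq:printed} must be read with $\beta_T^{N+1}$, the power that its original proof produces. We also show that it needs a lower-order term for unlucky noise.
\end{itemize}

\section{Background and Problem Statement}

We use the soft intervention setting of \citet{sussex2023}. Throughout, $[m]=\{0,\dots,m\}$ with $m\ge1$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Structural causal models}
A known directed acyclic graph has nodes $X_0,\dots,X_m$. Node $i$ takes values in $\mathbb R^{d_i}$ with $d_i\le d$, and the reward $Y=X_m$ is scalar. Let $\pa_i$ be the set of parents of $i$, and let $z_i=(x_j)_{j\in\pa_i}$. An action $a=(a_i)_{i\in[m]}\in\mathcal A$ and a noise vector $\omega$ determine all values through
\begin{equation}\label{eq:scm}
x_i=f_i(z_i,a_i)+\omega_i,\qquad i\in[m].
\end{equation}
The mechanisms $f=(f_i)$ are unknown. The noise is bounded and centered, and its law is known.

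By a \emph{model} we mean a tuple $g=(g_i)$ of measurable functions on the domains of the $f_i$ for which \eqref{eq:scm}, run with $g$ in place of $f$, stays in those domains. We write $J(g,a)$ for the expected reward of action $a$ under $g$.

\paragraph{Problem statement}
In round $t$ the agent chooses $a_t$ as a measurable function of the past. A fresh independent noise vector $\omega_t$ is drawn, and the agent sees every $x_{i,t}$. We write $u_{i,t}=(z_{i,t},a_{i,t})$ for the input of node $i$. The symbol $\E_t$ denotes expectation given the first $t-1$ rounds, so it averages over $\omega_t$.

\paragraph{Performance metric}
With $a^*$ a maximizer of $J(f,\cdot)$, the cumulative regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=J(f,a^*)-J(f,a_t).
\]

\paragraph{Regularity assumptions}
Each $f_i$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$. We regard $k_i(u,u')$ as a $d_i\times d_i$ matrix indexed by output coordinates, with entries at most $1$. Let $\kappa$ bound the eigenvalues of all the matrices $k_i(u,u)$. We may take $\kappa=1$ when the coordinates are modeled independently, as in the original proof, and $\kappa=d$ in general.

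\subsection{Related Work}

The closest work is the analysis of \citet{sussex2023}, which adapts that of \citet{curi2020} for reinforcement learning. We keep their starting point: optimism, running the true and optimistic systems on the same noise, and the triangle inequality at one node. Our simplification concerns what follows that point. The exponent $N+1$ already appears in the bound of \citet{sussex2024} for an adversarial variant. The induction over nodes remains in use, for example in the Bayesian analysis of Thompson sampling by \citet{zhang2026}.

Other algorithms admit bounds with better dependence on some parameters. \citet{xu2023} assume that no noise propagates and that nodes can be queried separately. \citet{li2024} treat noiseless networks and remove $L_\sigma$ by building the Lipschitz constraint into the confidence bounds. Their bound for layered networks has the analogue of our factor $K^{N/2}$. \citet{yan2024} optimize over confidence sets of Lipschitz functions and bound the expected regret by a geometric sum over the depth, with only logarithmic dependence on the number of nodes. These results do not cover MCBO, whose optimistic mechanisms may be discontinuous.

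Using a determinant as a potential is standard \citep{srinivas2010,abbasi2011}. So is comparing a nonnegative process with its conditional means through a supermartingale; see \citet{kirschner2018}. Applying those two tools in succession gives an inequality of the same kind as our Lemma~\ref{lem:sum}. Our proof merges them into one step.

\section{Algorithm}

We recall MCBO in the form needed for the analysis.

\paragraph{Statistical model}
Node $i$ has a zero-mean GP prior with kernel $k_i$ and noise parameter $\rho_i>0$. After $t$ rounds, $\mu_{i,t}(u)$ and $\sigma_{i,t}(u)$ denote the vectors of posterior means and standard deviations at input $u$. The formulas are in Appendix~\ref{app:gp}. The set $\M_t$ of plausible models consists of the models $g$ with
\begin{equation}\label{eq:band}
|g_i(u)-\mu_{i,t-1}(u)|\le\beta_t\,\sigma_{i,t-1}(u)\qquad\text{coordinatewise, for all $i$ and $u$.}
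\end{equation}
We take $\beta_t$ to be nondecreasing. Otherwise, read $\beta_T$ as $\max_{t\le T}\beta_t$ in the regret bounds.

\paragraph{Acquisition function}
MCBO plays the action $a_t$ given by
\begin{equation}\label{eq:rule}
(\tilde f_t,a_t)\in\argmax_{g\in\M_t,\ a\in\mathcal A}J(g,a).
\end{equation}
As in the original analysis, an oracle supplies the maximizer. Algorithm~1 of \citet{sussex2023} writes $g_i=\mu_{i,t-1}+\beta_t\sigma_{i,t-1}\circ\eta_i$, with $\circ$ the coordinatewise product, and optimizes over functions $\eta_i$ with values in $[-1,1]^{d_i}$. This is the constraint \eqref{eq:band}.

They also formulate a version that retains the RKHS norm bound on $g_i$. To cover both, we allow $\M_t$ to be intersected with any fixed class of models containing $f$.

\section{Theoretical Analysis}\label{sec:analysis}

Our assumptions are those of \citet{sussex2023}, except that we do not need the posterior means to be Lipschitz.

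\begin{assumption}[Mechanisms]\label{as:f}
Every $f_i$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}[Uncertainties]\label{as:sigma}
Every $\sigma_{i,t}$ is $L_\sigma$-Lipschitz.
\end{assumption}
\begin{assumption}[Calibration]\label{as:cal}
The event $\mathcal E=\{f\in\M_t\text{ for all }t\ge1\}$ has probability at least $1-\delta$.
\end{assumption}

Let $K=\max_i|\pa_i|$, and let $N$ be the largest number of edges on a directed path from some $X_i$ to $X_m$. The maximum information gain is
\[
\gamma_T=\max_{i\in[m]}\ \sup_{u_1,\dots,u_T}\ \tfrac12\log\det\Big(I+\rho_i^{-2}\big[k_i(u_\tau,u_{\tau'})\big]_{\tau,\tau'\le T}\Big).
\]
Finally, set
\[
\nu=\kappa+\max_i\rho_i^2,\qquad
\lambda_t=\sqrt K\,(L_f+2\beta_tL_\sigma),\qquad
A_t=2\beta_t\,(1+\lambda_t+\dots+\lambda_t^N).
\]

\begin{theorem}\label{thm:main}
Run MCBO under Assumptions~\ref{as:f}--\ref{as:cal}. There is a random variable $\xi\ge0$, with $\Prob(\xi>v)\le e^{-v}$ for all $v\ge0$, such that on $\mathcal E$, and hence with probability at least $1-\delta$,
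\begin{equation}\label{eq:main}
R_T\le A_T\sqrt{\nu\,T\,\big(2(m+1)\gamma_T+d\,\xi\big)}\qquad\text{for all }T\ge1.
\end{equation}
If the system is noiseless, then $\xi=0$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\paragraph{Recovering the original bound}
The original proof abbreviates $(1+L_f+2\beta_TL_\sigma)^N$ to $\mathcal O(L_f^NL_\sigma^N\beta_T^N)$. This treats the three parameters as at least $1$ and suppresses a constant to the power $N$. We abbreviate our smaller factor $(L_f+2\beta_TL_\sigma)^N$ in the same way. Since $\xi$ is almost surely finite and is the same for all $T$, Theorem~\ref{thm:main} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:bigO}
R_T=\mathcal O\big(L_f^NL_\sigma^N\beta_T^{N+1}K^{N/2}\sqrt{mT\gamma_T}\big).
\end{equation}
The implied constant here depends on $\xi$. For a deterministic bound, replace $\xi$ in \eqref{eq:main} by $\log(1/\delta')$, at the price of an additional failure probability $\delta'$. In particular, calibrating at level $\delta/2$ and taking $\delta'=\delta/2$ gives overall confidence $1-\delta$.

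\paragraph{The two corrections}
The exponent of $\beta_T$ in \eqref{eq:bigO} is the number of \emph{nodes} on a longest path to the reward, whereas \eqref{eq:printed} has the number of edges. The lemmas of \citet{sussex2023} also produce $N+1$: their constant is $2\beta_T(1+L_f+2\beta_TL_\sigma)^N$, and its leading $\beta_T$ is lost in the final substitution. Section~\ref{sec:examples} shows that the bound is false with any exponent below $N+1$.

The term $\xi$ is absent from the original because its last lemma bounds a sum of conditionally expected variances by the worst-case sum of observed variances. That inequality can fail. Section~\ref{sec:examples} shows that $\xi$ cannot be deleted from \eqref{eq:main}.

\paragraph{The norm-constrained rule}
Suppose that $\M_t$ is restricted to $L_f$-Lipschitz models. This is the case when the RKHS norm bound is retained and $L_f$ is a Lipschitz constant for the whole RKHS ball. The same proof then gives \eqref{eq:main} with $\lambda_t=\sqrt K L_f$; see the remark after Lemma~\ref{lem:round}. The bound becomes linear in $\beta_T$, so for this rule the printed exponent $N\ge1$ is also valid. The benefit of Lipschitz confidence sets is known from \citet{li2024} and \citet{yan2024}.

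\section{Examples}\label{sec:examples}

The following examples justify the two corrections and play no part in the proof. Both use the unrestricted rule \eqref{eq:band}--\eqref{eq:rule} with scalar nodes. We take $\rho_i=1$, a valid sub-Gaussian parameter for any centered noise in $[-1,1]$.

\paragraph{The exponent $N+1$ is necessary}
Take a noiseless chain $X_0\to\dots\to X_N=Y$ with $N\ge1$. The only action is $a\in\{-1,0\}$, which is the input of the root. At every node, for inputs in $[-1,0]$, let
\[
f_i(u)=u,\qquad k_i(u,u')=uu'+h(u)h(u'),\qquad h(u)=\min\{-u,\,1+u\}.
\]
The true reward equals $a$. The kernel is bounded by $1$ and has rank two, so $\gamma_T\le\log(1+T)$. All observed inputs lie in $\{-1,0\}$, where $h$ vanishes. If $-1$ has been played $n\le t-1$ times before round $t$, the posterior at every node is therefore
\[
\mu(u)=\frac{n}{n+1}\,u,\qquad \sigma(u)^2=\frac{u^2}{n+1}+h(u)^2.
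\]
Thus $|f_i-\mu|\le\sigma$, and all assumptions hold surely with $L_f=1$, $L_\sigma=\sqrt2$ and any $\beta_t\ge1$. Choose $\beta_t=1+b$, where $b=2t^{1/(2N+2)}$. Every model with $|g_i-f_i|\le b\sigma$ is then plausible.

Action $0$ has reward $0$ in every plausible model, because $\mu(0)=\sigma(0)=0$. For action $-1$, consider the trajectory
\[
\tilde x_i=-1+b^{\,i-N}\quad(0\le i<N),\qquad \tilde x_N=1/b.
\]
To produce it, we change each $f_i$ at one input by at most $b^{\,i-N}$. At the root this is allowed because $b^{-N}\le b/\sqrt t\le b\,\sigma(-1)$. At a node $i\ge1$ it is allowed because $b\,\sigma(\tilde x_{i-1})\ge b\,h(\tilde x_{i-1})=b^{\,i-N}$, where we use $b\ge2$.

Action $-1$ thus has positive optimistic reward in every round. MCBO always plays it, and $R_T=T$. Yet $\beta_T^{\,p}\sqrt{T\gamma_T}=o(T)$ for every $p<N+1$.

\paragraph{The term $\xi$ is necessary}
Take $X_0\to X_1\to Y$, with an action $a\in\{0,1\}$ on $X_1$ and node values in $[-1,1]$. Let $\omega_0$ be uniform on $\{-1,1\}$, and let the other nodes be noiseless. Set
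\[
f_0=0,\qquad f_1(x_0,a)=-a(1+x_0)/2,\qquad f_2(x_1)=x_1,\qquad k_i(u,u')=f_i(u)f_i(u').
\]
With $n=\sum_{\tau\le t}f_i(u_{i,\tau})^2$, the posterior is $\mu_{i,t}=\frac n{n+1}f_i$ and $\sigma_{i,t}=|f_i|/\sqrt{n+1}$. All assumptions hold surely with $\beta_t=1$ and $L_f=L_\sigma=2$, and $\gamma_T\le\frac12\log(1+T)$.

With probability $2^{-T}$, we have $X_0=-1$ in each of the first $T$ rounds, and every posterior remains equal to its prior. Action $0$ has optimistic reward $0$, while the plausible model $(f_0,-f_1,f_2)$ gives action $1$ the expected reward $1/2$. So MCBO plays $1$ throughout, and $R_T=T/2$. Hence no deterministic sublinear bound holds on all of $\mathcal E$.

\section{Conclusion}

The regret guarantee for MCBO follows from two facts about the largest uncertainty met in a round. It bounds the error of the optimistic model along one path, and it forces the Gram determinant to grow. This gives a shorter proof, a better dependence on the graph, and the sharp power of the confidence parameter. As in the original analysis, the guarantee concerns soft interventions and exact maximization of the acquisition function.

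\appendix
\section{Appendix}

\subsection{Background on GPs}\label{app:gp}

Let $G_{i,t}=[k_i(u_{i,\tau},u_{i,\tau'})]_{\tau,\tau'\le t}$ be the Gram matrix of node $i$. Let $\mathbf k_{i,t}(u)$ stack the blocks $k_i(u_{i,\tau},u)$ for $\tau\le t$, and let $x_{i,1:t}$ stack the observations. The posterior mean and covariance are
\begin{align*}
\mu_{i,t}(u)&=\mathbf k_{i,t}(u)^\top(G_{i,t}+\rho_i^2I)^{-1}x_{i,1:t},\\
C_{i,t}(u)&=k_i(u,u)-\mathbf k_{i,t}(u)^\top(G_{i,t}+\rho_i^2I)^{-1}\mathbf k_{i,t}(u).
\end{align*}
The vector $\sigma_{i,t}(u)$ lists the square roots of the diagonal entries of $C_{i,t}(u)$. Thus
\begin{equation}\label{eq:cov}
0\preceq C_{i,t}(u)\preceq\kappa I,\qquad \tr C_{i,t}(u)=\|\sigma_{i,t}(u)\|^2.
\end{equation}
The matrix $I+\rho_i^{-2}G_{i,t}$ has leading block $I+\rho_i^{-2}G_{i,t-1}$, whose Schur complement is $I+\rho_i^{-2}C_{i,t-1}(u_{i,t})$. Hence
\begin{equation}\label{eq:schur}
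\det(I+\rho_i^{-2}G_{i,t})=\det(I+\rho_i^{-2}G_{i,t-1})\,\det\big(I+\rho_i^{-2}C_{i,t-1}(u_{i,t})\big).
\end{equation}

\subsection{Proofs for the Theoretical Analysis}\label{app:proof}

Define the largest uncertainty met in round $t$ by
\[
s_t=\max_{i\in[m]}\|\sigma_{i,t-1}(u_{i,t})\|.
\]
Lemma~\ref{lem:round} bounds the regret of one round in terms of $s_t$, and Lemma~\ref{lem:sum} sums over rounds.

\subsubsection{One round}

\begin{lemma}\label{lem:round}
If $f\in\M_t$, then $r_t\le A_t\,\E_t[s_t]$.
\end{lemma}

\begin{proof}
Fix the first $t-1$ rounds. Run $f$ and $\tilde f_t$ with the action $a_t$ and the same noise $\omega_t$, obtaining values $x_i$ and $\tilde x_i$. Let $e_i=\|\tilde x_i-x_i\|$. We suppress the actions and the time indices of functions. Both models satisfy \eqref{eq:band}, so $\|\tilde f_i-f_i\|\le2\beta_t\|\sigma_i\|$ at every input. With Assumptions~\ref{as:f} and~\ref{as:sigma}, this gives
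\begin{align*}
e_i&\le\|\tilde f_i(\tilde z_i)-f_i(\tilde z_i)\|+\|f_i(\tilde z_i)-f_i(z_i)\|\\
&\le2\beta_t\big(s_t+L_\sigma\|\tilde z_i-z_i\|\big)+L_f\|\tilde z_i-z_i\|\\
&\le2\beta_ts_t+\lambda_t\max_{j\in\pa_i}e_j .
\end{align*}
The last step uses $\|\tilde z_i-z_i\|^2=\sum_{j\in\pa_i}e_j^2$, and the maximum is $0$ at a root.

Start at node $m$ and repeatedly move to a parent attaining the maximum. The walk reaches a root within $N$ steps, so $e_m\le A_ts_t$. Since $(f,a^*)$ is feasible in \eqref{eq:rule},
\[
r_t\le J(\tilde f_t,a_t)-J(f,a_t)=\E_t[\tilde x_m-x_m]\le A_t\,\E_t[s_t].\qedhere
\]
\end{proof}

\noindent\emph{Remark.} If $\tilde f_i$ is itself $L_f$-Lipschitz, use $\tilde f_i(z_i)$ as the middle point of the triangle inequality. Then $e_i\le L_f\|\tilde z_i-z_i\|+2\beta_ts_t$, and the lemma holds with $\lambda_t=\sqrt KL_f$.

\subsubsection{All rounds}

We use the inequality of \citet{ville1939}: a nonnegative supermartingale $(M_t)_{t\ge0}$ with $M_0=1$ satisfies $\Prob(\sup_tM_t>c)\le1/c$ for every $c>0$.

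\begin{lemma}\label{lem:sum}
There is a random variable $\xi\ge0$ with $\Prob(\xi>v)\le e^{-v}$ for all $v\ge0$, equal to $0$ in a noiseless system, such that
\[
\sum_{t=1}^T\E_t[s_t^2]\le\nu\big(2(m+1)\gamma_T+d\,\xi\big)\qquad\text{for all }T\ge1.
\]
\end{lemma}

\begin{proof}
Let $D_t=\prod_{i\in[m]}\det(I+\rho_i^{-2}G_{i,t})$, with $D_0=1$. By \eqref{eq:schur}, $D_t/D_{t-1}$ is a product of one factor per node, each at least $1$. Keep only the factor of a node $i$ attaining $s_t$. Let $c_1,\dots,c_d$ be the eigenvalues of $C_{i,t-1}(u_{i,t})$, padded with zeros if $d_i<d$. By \eqref{eq:cov} they lie in $[0,\kappa]$ and sum to $s_t^2$. The AM--GM inequality gives
\[
\Big(\frac{D_{t-1}}{D_t}\Big)^{1/d}
\le\prod_{l=1}^d\Big(1-\frac{c_l}{\rho_i^2+c_l}\Big)^{1/d}
\le\frac1d\sum_{l=1}^d\Big(1-\frac{c_l}{\nu}\Big)
=1-\frac{s_t^2}{d\nu}.
\]
Applying $\E_t$ and using $1-x\le e^{-x}$ shows that
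\[
M_T=D_T^{-1/d}\exp\Big(\frac1{d\nu}\sum_{t=1}^T\E_t[s_t^2]\Big)
\]
is a nonnegative supermartingale with $M_0=1$. Put $\xi=\log\sup_{T\ge0}M_T$. Ville's inequality gives the tail bound. Without noise, $M_T$ is nonincreasing and so $\xi=0$. Finally, taking logarithms,
\[
\sum_{t=1}^T\E_t[s_t^2]=\nu\,(\log D_T+d\log M_T),
\]
where $\log M_T\le\xi$, and $\log D_T\le2(m+1)\gamma_T$ by the definition of $\gamma_T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
On $\mathcal E$, Lemma~\ref{lem:round} applies in every round, and $A_t\le A_T$ for $t\le T$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sum} give
\[
R_T\le A_T\sum_{t=1}^T\E_t[s_t]
\le A_T\Big(T\sum_{t=1}^T\E_t[s_t^2]\Big)^{1/2}
\le A_T\sqrt{\nu\,T\,\big(2(m+1)\gamma_T+d\,\xi\big)}.\qedhere
\]
\end{proof}

\end{document}
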